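\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Non-Enlargeable Monotone Operators:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein, Burachik and Yao characterized the non-enlargeable maximally
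monotone operators with weak$\times$weak$^*$ closed graph in a general
Banach space. We prove their characterization, linear and nonlinear
cases together, in a few lines. The only tools are the expansion of a
quadratic form and the separation of a point from a closed subspace.
Two examples in $c_0$ show that the closedness assumption cannot be
removed, and that it is not a consequence of non-enlargeability.
We also give a common direct proof of their two sum theorems.
\end{abstract}

\section{Introduction}

The $\ve$-enlargement of a monotone operator \cite{BIS} consists of the
points that satisfy the monotonicity inequality up to an error $\ve$.
For some operators this relaxation adds no points at all. These were
studied in reflexive spaces by Burachik and Iusem \cite{BI}, and
then by Svaiter \cite{SV}, who described them completely in that
setting. Borwein, Burachik and Yao
\cite[Theorem~4.1 and Corollary~4.2]{BBY} gave a characterization in
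terms of the adjoint, valid in every Banach space for operators with
weak$\times$weak$^*$ closed graph.

Our main purpose is to simplify the proof of that characterization (see
Section~\ref{s:main}). The proofs in \cite{SV,BBY} rest on Fitzpatrick's
representation theorem \cite{Fitz}, on a lemma identifying the skew part
of a monotone subspace \cite[Lemma~2.1(2)]{SV}, and on the theorem that a
convex maximally monotone graph is affine \cite{BWY1,MAS,VZ}. Here the
first two are not needed. The third is not needed for necessity, and it
is proved in two sentences for sufficiency. Our argument is a reduction of
Svaiter's and keeps two of his computations; Remark~\ref{r:compare} gives
the details. We then determine what happens without closedness.

As a supplement, Section~\ref{s:sum} recovers the sum theorems of
\cite{BBY} from one Lagrange multiplier. The proof of the
characterization does not depend on that section.

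\section{Technical Preliminaries}

Let $X$ be a real Banach space with dual $X^*$, and put $Z:=X\times X^*$.
For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, write
\[
q(z):=\scal{x}{x^*},\qquad [z,w]:=\scal{x}{y^*}+\scal{y}{x^*}.
\]
Then
\begin{equation}\label{e:q}
q(z-w)=q(z)-[z,w]+q(w),\qquad [w,w]=2q(w).
\end{equation}
The functionals $[\cdot,w]$, $w\in Z$, generate the
weak$\times$weak$^*$ topology of $Z$. Closure in this topology is denoted
by $\cl$.

A set $G\subseteq Z$ is \emph{monotone} if $q\geq0$ on $G-G$, and
\emph{maximally monotone} if, in addition, no larger set is monotone.
In the latter case $G$ contains every $z$ that is \emph{monotonically
related} to it, meaning that $q(z-g)\geq0$ for all $g\in G$. These terms
apply to an operator $A\colon X\To X^*$ through its graph $\gra A$, and
$A$ is a \emph{linear relation} if $\gra A$ is a linear subspace.

For monotone $A$ and $\ve\geq0$, the \emph{enlargement} $A_\ve$ is given by
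\[
\gra A_\ve:=\{z\in Z\mid q(z-g)\geq-\ve\ \text{ for all } g\in\gra A\},
\]
and $A$ is \emph{non-enlargeable} if $A_\ve=A$ for all $\ve\geq0$.
For nonempty $G\subseteq Z$, set
\[
E(G):=\Big\{z\in Z\ \Big|\ \inf_{g\in G}q(z-g)>-\infty\Big\}.
\]
Thus $E(\gra A)$ is the union of the graphs of the enlargements, each of
which contains $\gra A$. So $A$ is non-enlargeable exactly when
$E(\gra A)=\gra A$. This property, like maximal monotonicity, involves
only differences of points and is unaffected by translating the graph.

Following \cite{SV}, we write
$G^\vdash:=\{w\in Z\mid [w,g]=0\text{ for all }g\in G\}$, which is a linear
subspace. The \emph{adjoint} $A^*$ has as its graph the pairs
$(x^{**},x^*)\in X^{**}\times X^*$ such that
$\scal{a}{x^*}=\scal{a^*}{x^{**}}$ for all $(a,a^*)\in\gra A$. Hence
\begin{equation}\label{e:adj}
\gra(-A^*)\cap Z=(\gra A)^\vdash .
\end{equation}

\section{Auxiliary results}

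We record two textbook facts, with their proofs. The second is used only
in Section~\ref{s:sum}.

\begin{fact}[Separation]\label{f:sep}
Let $G$ be a linear subspace of $Z$ and let $z\notin\cl G$. Then
$[z,w]=1$ for some $w\in G^\vdash$.
\end{fact}
\begin{proof}
By the definition of the topology, there is a map
$\Lambda=([\cdot,w_i])_{i=1}^n\colon Z\to\RR^n$ with
$\Lambda z\notin\Lambda(G)$. Choose $c\in\RR^n$ orthogonal to $\Lambda(G)$
with $c\cdot\Lambda z=1$, and take $w:=\sum_i c_iw_i$.
\end{proof}

\begin{fact}[Lagrange multiplier]\label{f:mult}
Let $K$ be a convex set, $\varphi\colon K\to\RR$ a convex function, and $S$
an affine map from $K$ to a normed space $Y$. Suppose that
$\varphi\geq m\in\RR$ on $S^{-1}(0)$, and that $S(\{\varphi\leq M\})$ is a
neighbourhood of $0$ for some $M\in\RR$. Then there is $v^*\in Y^*$ such
that $\varphi(k)\geq m+\scal{Sk}{v^*}$ for all $k\in K$.
\end{fact}
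\begin{proof}
Note that $m\leq M$. The convex set $\{(Sk,r)\mid k\in K,\ r>\varphi(k)\}$
misses $(0,m)$ and has $(0,M+1)$ as an interior point. So there is a
nonzero $(y^*,\lambda)\in Y^*\times\RR$ such that
$\scal{y}{y^*}+\lambda r\geq\lambda m$ for all $(y,r)$ in this set, with
strict inequality at $(0,M+1)$. Then $\lambda>0$, and we take
$v^*:=-y^*/\lambda$.
\end{proof}

\section{Non-Enlargeable Monotone Operators}\label{s:main}

The following is \cite[Corollary~4.2]{BBY}. We prove it directly, without
first treating linear relations.

\begin{theorem}[Borwein--Burachik--Yao]\label{t:main}
Let $A\colon X\To X^*$ be maximally monotone with weak$\times$weak$^*$
closed graph. Fix $(a,a^*)\in\gra A$ and define $\widetilde A$ by
$\gra\widetilde A:=\gra A-(a,a^*)$. Then $A$ is non-enlargeable if and
only if
\[
\gra A\ \text{ is convex}\qquad\text{and}\qquad
\gra(-\widetilde A^*)\cap Z\subseteq\gra\widetilde A .
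\]
In that case $q$ vanishes on $\gra(-\widetilde A^*)\cap Z$, and hence also
on $\gra\widetilde A^*\cap Z$.
\end{theorem}

\begin{proof}
Put $G:=\gra\widetilde A$, so that $0\in G$. By \eqref{e:adj}, the
inclusion in the statement reads $G^\vdash\subseteq G$.

``$\Rightarrow$'': By \eqref{e:q},
\[
G=E(G)=\Big\{z\in Z\ \Big|\ \sup_{g\in G}\big([z,g]-q(g)\big)<+\infty\Big\}.
\]
The set on the right is convex, because $[z,g]$ is linear in $z$. It
contains $G^\vdash$, because $q(g)=q(g-0)\geq0$ for $g\in G$.

``$\Leftarrow$'': Each $w\in G^\vdash\subseteq G$ satisfies
$2q(w)=[w,w]=0$; this also proves the last assertion.
Since $G-G$ is convex and symmetric, $\bigcup_{t>0}t(G-G)$ is a linear
subspace. It contains $G$ and $q\geq0$ on it, so it is monotone and, by
maximality, equals $G$. Now let $z\notin G$. Fact~\ref{f:sep} gives
$w\in G^\vdash$ with $[z,w]=1$. For every $t\in\RR$ we have $tw\in G$
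and, by \eqref{e:q},
\[
q(z-tw)=q(z)-t .
\]
Hence $z\notin E(G)$, and so $E(G)=G$.
\end{proof}

The linear case is \cite[Theorem~4.1]{BBY}.

\begin{corollary}\label{c:lin}
A maximally monotone linear relation $A\colon X\To X^*$ with
weak$\times$weak$^*$ closed graph is non-enlargeable if and only if
$\gra(-A^*)\cap Z\subseteq\gra A$. In that case $q$ vanishes on
$\gra(-A^*)\cap Z$.
\end{corollary}
\begin{proof}
Take $(a,a^*)=(0,0)$ in Theorem~\ref{t:main}.
\end{proof}

\begin{remark}\label{r:compare}
The shortest earlier route that we know is to follow the proof of
\cite[Theorem~2.4]{SV}, with closedness in place of reflexivity, and to
obtain affineness from \cite[Proposition~5]{VZ}. Three ideas above come
from there. The supremum in ``$\Rightarrow$'' is the Fitzpatrick function,
and its evaluation on $G^\vdash$ is that of \cite[Lemma~2.1(1)]{SV}. The
test along a line on which $q=0$ is that of \cite[Lemma~2.3]{SV}. That
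the affine hull of a convex monotone set is monotone was shown in
\cite[Proposition~5]{VZ}.

The savings are as follows.
\begin{enumerate}
\item Only finiteness of the supremum is examined, so Fitzpatrick's
theorem is never used.
\item Necessity is read off from one formula, with no prior reduction to
subspaces. It uses neither closedness nor any consequence of maximality.
\item The identity $[w,w]=2q(w)$ replaces the perturbation argument of
\cite[Lemma~2.1(2)]{SV}, and no theory of self-cancelling operators is
required.
\item Generating the subspace from $G-G$, where $q\geq0$ by definition,
leaves nothing to compute in the proof of affineness.
\end{enumerate}
\end{remark}

\subsection{Limiting examples and remarks}

Without closedness, the adjoint condition has the following meaning.

\begin{proposition}
Let $A\colon X\To X^*$ be a maximally monotone linear relation. Then
$\gra(-A^*)\cap Z\subseteq\gra A$ if and only if
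$\gra A_\ve\subseteq\cl\gra A$ for every $\ve\geq0$.
\end{proposition}
\begin{proof}
Put $G:=\gra A$.
``$\Rightarrow$'': Repeat the last step of the proof of
Theorem~\ref{t:main} with $z\notin\cl G$.
``$\Leftarrow$'': Let $w\in G^\vdash$. As before, $w\in E(G)$, so
$w\in\cl G$. Since $[\cdot,w]$ vanishes on $\cl G$, we get $q(w)=0$.
Then $q(w-g)=q(g)\geq0$ for all $g\in G$, and $w\in G$ by maximality.
\end{proof}

The closure cannot be omitted here. To see this we use a triangular
truncation of a positive kernel. This device underlies the examples in
\cite{BS,BBWY}, where the kernel has rank one, and in \cite{Yang}, where it
is block diagonal. We use a different kernel.

\begin{example}
Let $X=c_0$, so that $X^*=\ell^1$, and let $e_i$ be the unit vectors.
Let $(t_i)_{i\geq1}$ list the rationals in $[0,1]$ without repetition, and
put $k_{ij}:=\exp(t_it_j)$. For $\lambda\in\{0,1\}$ define
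$T_\lambda\colon\ell^1\to c_0$ by
\[
(T_0y)_i:=\tfrac12k_{ii}y_i+\sum_{j>i}k_{ij}y_j,\qquad
T_1y:=T_0y+y_1e_1,
\]
and let $G_\lambda:=\{(T_\lambda y,y)\mid y\in\ell^1\}$. Then the following
hold.
\begin{enumerate}
\item $G_\lambda$ is a maximally monotone subspace and
$G_\lambda^\vdash=\{0\}$. In particular, $G_\lambda^\vdash\subseteq G_\lambda$,
and $G_\lambda$ is weak$\times$weak$^*$ dense but not closed.
\item The operator with graph $G_0$ is non-enlargeable.
\item The operator with graph $G_1$ is enlargeable.
\end{enumerate}
\end{example}

\begin{proof}
For $y\in\ell^1$, put $m_n(y):=\sum_jy_jt_j^n$ (with $0^0=1$) and
\[
f_y(t):=\sum_jy_j\exp(tt_j)=\sum_{n\geq0}m_n(y)\frac{t^n}{n!},
\qquad Py:=(f_y(t_i))_{i\geq1}\in\ell^\infty .
\]
Rearranging absolutely convergent series gives, for $u,y\in\ell^1$,
\begin{equation}\label{e:P}
\scal{T_0u}{y}+\scal{T_0y}{u}=\scal{Py}{u},\qquad
2\scal{T_0u}{u}=\sum_{n\geq0}\frac{m_n(u)^2}{n!}\geq0 .
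\end{equation}
So $G_\lambda$ is monotone. For $(x,y)\in Z$ and $d:=x-T_\lambda y\in c_0$,
we have
\begin{equation}\label{e:test}
q\big((x,y)-(T_\lambda(y+u),y+u)\big)=\scal{T_\lambda u}{u}-\scal{d}{u}
\qquad(u\in\ell^1).
\end{equation}

1.~If \eqref{e:test} is nonnegative for all $u$, replace $u$ by $su$,
divide by $|s|$ and let $s\to0^{\pm}$. This gives $d=0$ and proves
maximality. Next let $(x,y)\in G_\lambda^\vdash$. By \eqref{e:P},
\[
Py=T_\lambda y-x-2\lambda y_1e_1\in c_0 .
\]
Every point of $[0,1]$ is a cluster point of $(t_i)$, so $f_y=0$ on
$[0,1]$. Hence all the moments $m_n(y)$ of the measure
$\sum_jy_j\delta_{t_j}$ vanish. By the Weierstrass theorem $y=0$, and then
$x=0$. Density follows from Fact~\ref{f:sep}, and clearly $G_\lambda\neq Z$.

2.~Let $\lambda=0$ and suppose that \eqref{e:test} is at least $-\ve$ for
all $u$. Taking $u=s(e_i-e_j)$ gives
\[
\tfrac12s^2(k_{ii}-2k_{ij}+k_{jj})-s(d_i-d_j)\geq-\ve .
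\]
Let $j\to\infty$ along a subsequence with $t_j\to t_i$. Then $sd_i\leq\ve$
for every $s\in\RR$. Thus $d=0$, that is, $(x,y)\in G_0$.

3.~For $\lambda=1$ and $(x,y)=(e_1,0)\notin G_1$, the value of
\eqref{e:test} is at least $u_1^2-u_1\geq-\tfrac14$.
\end{proof}

\begin{remark}
The graph $G_1$ shows that Theorem~\ref{t:main} and Corollary~\ref{c:lin}
are false without closedness. The graph $G_0$ shows that a
non-enlargeable graph need not be a translate of a set of the form
$H^\vdash$, since such sets are closed. Hence the description in
\cite[Theorem~2.4]{SV} does not extend to $c_0$.
\end{remark}

\section{Sums of operators}\label{s:sum}

The \emph{Fitzpatrick function} of a monotone operator $A$ with nonempty
graph is
\[
F_A(z,z^*):=\sup_{(x,x^*)\in\gra A}\big(\scal{z-x}{x^*}+\scal{x}{z^*}\big)
=\scal{z}{z^*}-\inf_{g\in\gra A}q\big((z,z^*)-g\big).
\]
For maximally monotone $A$, the second expression shows that $F_A\geq q$,
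with equality exactly on $\gra A$. For a closed convex set $C\subseteq X$,
let $\sigma_C(v^*):=\sup_{c\in C}\scal{c}{v^*}$. The \emph{normal cone}
$N_C(x)$ is $\{v^*\mid\sigma_C(v^*)=\scal{x}{v^*}\}$ if $x\in C$, and is
empty otherwise.

The next statement combines \cite[Theorems~5.4--5.7 and
Corollary~5.8]{BBY}. Maximality is due to Voisei \cite{Voisei} in
case~(a), and to Bauschke, Wang and Yao \cite{BWY2} in case~(b). In
case~(b) we follow their plan of first discarding the normal vectors and
then showing that $z\in C$. We need neither operators of type (FPV) nor
the Attouch--Br\'ezis theorem.

\begin{theorem}
Let $A\colon X\To X^*$ be a maximally monotone linear relation, and
suppose that either
\begin{enumerate}
\item[\rm(a)] $B\colon X\To X^*$ is a maximally monotone linear relation
and $\dom A-\dom B$ is closed; or
\item[\rm(b)] $B=N_C$, where $C$ is closed and convex and
$\dom A\cap\inte C\neq\varnothing$.
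\end{enumerate}
Then $A+B$ is maximally monotone, and for all $(z,z^*)\in Z$,
\begin{equation}\label{e:sum}
F_{A+B}(z,z^*)=\min_{v^*\in X^*}\big(F_A(z,z^*-v^*)+F_B(z,v^*)\big).
\end{equation}
If $A$ and $B$ are non-enlargeable, then so is $A+B$, and
$F_{A+B}=+\infty$ off $\gra(A+B)$.
\end{theorem}

\begin{proof}
The inequality ``$\leq$'' holds for each $v^*$ by the definitions. So we
may assume that $m:=-F_{A+B}(z,z^*)$ is finite. Let $\Gamma:=\gra B$ in
case~(a), and $\Gamma:=C\times\{0\}\subseteq\gra B$ in case~(b). For
$k=((x,x^*),(y,y^*))\in K:=\gra A\times\Gamma$, put
\[
\varphi(k):=\scal{x-z}{x^*}-\scal{x}{z^*}+\scal{y-z}{y^*},\qquad Sk:=y-x .
\]
Then $\varphi\geq m$ on $S^{-1}(0)$. Also $\varphi$ is convex, since the
second derivative of $t\mapsto q(g+t(h-g))$ is $2q(h-g)$, which is
nonnegative when $g$ and $h$ lie in a monotone set.

We check the remaining hypothesis of Fact~\ref{f:mult}. In case~(a), $K$
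is a Banach space, because maximally monotone graphs are norm closed. The
function $\varphi$ is bounded on its unit ball, and $S$ maps $K$ onto
$Y:=\dom A-\dom B$, so the open mapping theorem applies. In case~(b), take
$Y:=X$, fix $(x,x^*)\in\gra A$ with $x\in\inte C$, and vary $y\in C$;
this leaves $\varphi$ constant. In both cases we obtain a multiplier
$v^*$, which we extend to $X$. Rearranging
$\varphi\geq m+\scal{S\,\cdot}{v^*}$ and taking suprema gives
\begin{equation}\label{e:dual}
F_A(z,z^*-v^*)+\sup_{(y,y^*)\in\Gamma}\big(\scal{z-y}{y^*}+\scal{y}{v^*}\big)
\leq F_{A+B}(z,z^*).
\end{equation}
This proves \eqref{e:sum} in case~(a). In case~(b) the supremum is
$\sigma_C(v^*)$, which equals $F_{N_C}(z,v^*)$ whenever $z\in C$. It
remains to show that $z\in C$.

If $u^*\in X^*$ annihilates $\dom A$, then $\RR u^*\subseteq A0$ by
maximality, and finiteness of $m$ forces $\scal{z}{u^*}=0$. So $z$ lies in
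the norm closure of $\dom A$. Suppose that $z\notin C$. Fix
$c\in\dom A\cap\inte C$ and let $p$ be the Minkowski functional of $C-c$.
It is continuous and $p(z-c)>1$, so some $d\in\dom A$ satisfies
$p(d-c)-p(d-z)>1$. Choose $n^*\in X^*$ with $n^*\leq p$ and
$\scal{d-c}{n^*}=p(d-c)$, and put
\[
x:=c+\frac{d-c}{p(d-c)}\in\dom A\cap C .
\]
Then $\scal{x-c}{n^*}=1$, so $tn^*\in N_C(x)$ for all $t>0$. But
\[
\scal{z-x}{n^*}\geq p(d-c)-p(d-z)-1>0,
\]
so letting $t\to+\infty$ contradicts the finiteness of $m$. Thus
\eqref{e:sum} holds.

Now let $(z,z^*)$ be monotonically related to $\gra(A+B)$, so that
$F_{A+B}(z,z^*)\leq\scal{z}{z^*}$. The two terms on the left of
\eqref{e:dual} are at least $\scal{z}{z^*-v^*}$ and $\scal{z}{v^*}$,
respectively, so both bounds are equalities. Hence $z^*-v^*\in Az$ and
$v^*\in Bz$, which proves maximality. If $A$ and $B$ are non-enlargeable,
the same two inclusions follow from \eqref{e:sum} as soon as
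$F_{A+B}(z,z^*)$ is finite. This proves the last assertion.
\end{proof}

\end{document}
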